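# The Utility–Guessing Leakage Trade-off Has $n^{\Theta(n)}$ Linear Pieces in the Worst Case When the Curator Observes Only the Secret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest $f$-information that can be released under a guessing leakage constraint is a piece-wise linear function of the leakage budget. When the curator observes only the secret, which takes $n$ values, this function is given by a linear program with $2^n-1$ variables. We show that in this setting its worst-case number of linear pieces is $n^{\Theta(n)}$ for every non-affine convex $f$, including mutual information. The trade-off can therefore be super-polynomially larger than the program that defines it. For total variation, the worst case lies between $(n!)^{1/2-o(1)}$ and $(n+3)!$.

## I. Introduction

Released data can help an attacker who searches for a secret by trial and error, because it suggests a better order in which to try the candidates. A curator who must decide how much of this help to tolerate would like to see the whole utility-privacy curve, with an optimal mechanism at each corner. Whether this is feasible depends on how many corners there are.

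Osia, Rassouli, Haddadi, Rabiee and Gündüz [1] measure the attacker's advantage by *guessing leakage*, the decrease in Massey's guessing entropy [2]. They reduce the trade-off to a linear program (LP) and deduce that it is concave and piece-wise linear. They single out the case in which the curator observes only the secret, since the LP is then explicit, with one variable for each non-empty subset of the $n$ secret values. They do not bound the number of pieces. Counting LP bases gives $2^{O(n^2)}$, and one might hope for a bound polynomial in $n$, or at least in the size of the LP.

In this paper, we show that neither improvement is possible. Let $N_f(n)$ be the worst-case number of pieces in this setting, with no restriction on the finite alphabet of the useful data. For every non-affine convex $f$ and all sufficiently large $n$, we prove
$$n^{n/1400}\le N_f(n)\le (n+3)!.$$
For mutual information and $\chi^2$-information, the examples need only $2n$ values of the useful data. For total variation, we raise the lower bound to $n^{(1/2-o(1))n}$.

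Piece-wise linearity also holds when utility and privacy are probabilities of a correct guess [3], and the privacy funnel was recently shown to be NP-hard [4]. Exponentially many breakpoints are known for parametric LPs [5], network problems [6] and regularization paths [7]. The closest earlier construction is the deformed product of Amenta and Ziegler [8]. It gives $n^{\Omega(n)}$ breakpoints in dimension $n$ using general coefficients, but simulating those coefficients by binary expansion costs a logarithmic factor in the dimension and removes the gain over $2^{O(n)}$. Superexponential numbers of facets are known for 0/1 polytopes [9], [10]. Those results count all facets, whereas we must count the cells met along one line.

Our proof has two new ingredients. The first obtains many multiples of each variable from 0/1 constraints, at constant cost in dimension per variable. The second embeds banded 0/1 programs in the trade-off of any prescribed non-affine $f$. We also borrow the lexicographic nesting of [8], iterated sawtooth functions as in [11], the orthogonal checks of threshold decoding [12], and Edmonds' greedy vectors [13]. The upper bound adapts Bárány's volume argument for 0/1 polytopes (see [14]).

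**Notations.** We write $[n]=\{1,\dots,n\}$ and $T(k)=k(k+1)/2$. For a set $S$, $\mathbf 1_S$ is its indicator vector, $\mathbf q_S=\mathbf 1_S/|S|$, and $y(S)=\sum_{i\in S}y_i$. A *piece* of a piece-wise linear function is a maximal interval of positive length on which it is affine, and a *breakpoint* separates two pieces. Throughout, $f$ is convex on $(0,\infty)$ with $f(1)=0$, and $I_f(Y;U)=D_f(p_{Y,U}\|p_Yp_U)$.

## II. System model

### A. Preliminaries

The secret $X$ has a positive probability vector $\mathbf p$ on $[n]$. The useful data $Y$ has a finite alphabet, and $I_f(Y;X)<\infty$. The curator observes $X$ and releases $U$, so $Y-X-U$ is a Markov chain. This is the case $W=X$ of [1]. With $H_G$ denoting the minimum expected number of guesses, the trade-off is
$$t(\epsilon)=\max\{I_f(Y;U):H_G(X)-H_G(X|U)\le\epsilon\},\qquad 0\le\epsilon\le H_G(X)-1.$$
We let $N_f(n)$ be the largest number of pieces of $t$ over all such instances with $|\mathcal X|\le n$.

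Define the *utility function* $\varphi(\mathbf q)=D_f(\mathbf P_{Y|X}\mathbf q\,\|\,\mathbf p_Y)$. By [1, Theorem 2 and Remark 3], it is optimal to use only the posteriors $\mathbf q_S$ with $\emptyset\ne S\subseteq[n]$. Giving $\mathbf q_S$ probability $|S|x_S$, we have
$$t(\epsilon)=\max_{\mathbf x\ge0}\Big\{\sum_Sx_S|S|\varphi(\mathbf q_S):\ \sum_Sx_S\mathbf 1_S=\mathbf p,\ \sum_Sx_ST(|S|)\ge H_G(X)-\epsilon\Big\}.\tag{1}$$
For an arbitrary function $\varphi$, define the Lagrangian value
$$\begin{aligned}\Lambda(\lambda)&=\max_{\mathbf x\ge0}\Big\{\sum_Sx_S\big(|S|\varphi(\mathbf q_S)+\lambda T(|S|)\big):\sum_Sx_S\mathbf 1_S=\mathbf p\Big\}\\&=\min_{\mathbf y}\big\{\mathbf p\cdot\mathbf y:\ y(S)\ge|S|\varphi(\mathbf q_S)+\lambda T(|S|)\ \ \forall S\ne\emptyset\big\}.\end{aligned}\tag{2}$$
We use three facts.

**(F1)** For a utility function and $\lambda>0$, we have $\Lambda(\lambda)=\lambda H_G(X)+\max_\epsilon(t(\epsilon)-\lambda\epsilon)$. Hence each positive breakpoint of $\Lambda$ is the slope of a piece of $t$.

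**(F2)** Adding an affine function to $\varphi$ adds a constant to $\Lambda$.

**(F3)** For fixed $\mathbf p$, sufficiently small changes in the values $\varphi(\mathbf q_S)$ do not reduce the number of breakpoints in a given open interval. Indeed, $\Lambda$ is a maximum of finitely many lines whose slopes do not depend on $\varphi$. A slope that strictly beats all other slopes at some point still does so after a small change.

### B. Simulating utility functions

**Definition 1.** Let $\mathcal K_1$ consist of the functions on the simplex of the form $\sum_i|\mathbf u_i\cdot\mathbf q|$ (a finite sum) plus an affine function. Let $\mathcal K_2$ consist of the quadratic polynomials that are convex on the simplex.

**Proposition 1.** Suppose that $\Lambda$ has $N$ positive breakpoints for some $\varphi$ and some positive $\mathbf p$ on $[n]$.

1. If $\varphi\in\mathcal K_1$, then $N_f(n+1)\ge N$ for total variation, $f(z)=|z-1|/2$.
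2. If $\varphi\in\mathcal K_2$, then $N_f(n+1)\ge N$ for every non-affine $f$. If $f''(1)$ exists and is positive, the instance can be taken with $|\mathcal Y|\le2n$.

*Proof.* Add a secret symbol $0$, with point mass $\mathbf e_0$, and use a prior $\theta_0\mathbf p+(1-\theta_0)\mathbf e_0$. We construct channels indexed by $\delta\to0$ whose utility functions satisfy, uniformly over $\theta\in[0,1]$ and distributions $\mathbf q$ on $[n]$,
$$\varphi_\delta(\theta\mathbf q+(1-\theta)\mathbf e_0)=\psi(\theta)+o(1),\qquad\varphi_\delta(\mathbf q)=\psi(1)+\gamma\,(\varphi(\mathbf q)+o(1)).\tag{3}$$
Here $\gamma\to0^+$, and $\psi$ is convex and not affine.

This suffices. Splitting a posterior $\mathbf q_{S\cup\{0\}}$ into $\mathbf q_S$ and $\mathbf e_0$ gains an amount of utility bounded away from zero. At multiplier $\gamma\lambda$, with $\lambda$ bounded, it changes the guessing term by only $O(\gamma)$. Such posteriors are therefore unused for small $\delta$. Up to an affine function of $\lambda$, the new Lagrangian value at $\gamma\lambda$ is $\theta_0\gamma$ times the value (2) for $\varphi+o(1)$. Now apply (F3) and (F1).

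We specify each channel by the marginal of $Y$ and the ratios $p(y|x)/p(y)$. Below, $\sigma$ is a uniform sign.

1) By (F2), assume $\varphi=\sum_{i=1}^I|\mathbf u_i\cdot\mathbf q|$. Take $\theta_0=1/2$ and $Y=(i,\sigma)$ uniform, with $0\le i\le I$. For $i\ge1$, the ratio is $1+\sigma\delta u_i(x)$ at $x\ne0$ and $1-\sigma\delta\,\mathbf u_i\cdot\mathbf p$ at $x=0$. For $i=0$, the ratios are $1+\sigma/2$ and $1-\sigma/2$, respectively. Then (3) holds with $\psi(\theta)=|\theta-\frac12|/(2I+2)$ and $\gamma=\delta/(2I+2)$.

2) By (F2), assume $\varphi=\sum_{i=1}^n(\mathbf u_i\cdot\mathbf q)^2$ with $\mathbf u_i\cdot\mathbf p=0$. Choose $0<\alpha<1<\beta$ such that $f$ is not affine on $(\alpha,\beta)$. Let $A$ have mean one and a smooth density $\pi$ that is positive exactly on this interval. The function $F(z)=\mathbb Ef(A+z)$ is smooth near zero. It satisfies $F(0)>0$ by Jensen's inequality, and $F''(0)=\int\pi\,df'>0$.

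Take $0<\theta_0<1/\beta$ and $A'=(1-\theta_0A)/(1-\theta_0)$. Let $Y=(A,i,\sigma)$ have independent components, with $i$ uniform on $[n]$. Use the ratio $A+\sigma\delta u_i(x)$ at $x\ne0$, and $A'$ at $x=0$. Taylor expansion gives (3) with
$$\gamma=\delta^2F''(0)/(2n),\qquad\psi(\theta)=\mathbb Ef(\theta A+(1-\theta)A').$$
This $\psi$ is not affine, since $\psi(0)\ge0=\psi(\theta_0)$ and $\psi(1)>0$. After fixing $\delta$, quantize $A$ finely to make $\mathcal Y$ finite. All ratios lie in a compact subset of $(0,\infty)$, so the utilities change arbitrarily little, and (F3) applies.

If $f''(1)>0$ exists, take $A\equiv1$ and omit the symbol $0$. The utility function is then $\delta^2f''(1)(\varphi+o(1))/(2n)$, and $|\mathcal Y|=2n$. ∎

### C. Programmable families

We next find families of constraints in (2) whose constant terms can be set freely while all other constraints stay inactive.

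**Definition 2.** A family $\mathcal T$ of non-empty subsets of $[n]$ is *programmable* in a class $\mathcal K$ if there is a function $\varphi_0$ such that:

- $|S|\varphi_0(\mathbf q_S)+T(|S|)\le0$ for all $S\ne\emptyset$, with equality exactly on $\mathcal T$;
- for any real numbers $(c_S)_{S\in\mathcal T}$, some function $\varphi_1$ satisfies $|S|\varphi_1(\mathbf q_S)=c_S$ on $\mathcal T$, and $\varphi_0+\eta\varphi_1\in\mathcal K$ for all small $\eta>0$.

**Proposition 2.** Let $\mathcal E\subseteq\mathcal R\subseteq\mathcal T$, where $\mathcal T$ is programmable in $\mathcal K$ and the sets in $\mathcal E$ cover $[n]$. Let $v(\mu)$ be the minimum of a linear function $\boldsymbol\omega\cdot\mathbf y$ subject to
$$y(S)\ge c_S+\mu T(|S|)\quad(S\in\mathcal R),\qquad\text{with equality for }S\in\mathcal E.\tag{4}$$
Suppose that $v$ is finite on a compact interval $J$ and has $N$ breakpoints in its interior. Then $\Lambda$ has at least $N$ positive breakpoints for some $\varphi\in\mathcal K$ and some positive $\mathbf p$.

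*Proof.* Choose optimal solutions $\mathbf y(\mu)$ that are bounded on $J$, by interpolating between the breakpoints and endpoints. Optimal multipliers for (4) satisfy $\boldsymbol\omega=\sum_Sx_S\mathbf 1_S$, with $x_S\ge0$ outside $\mathcal E$. They can be chosen basic, and hence from a finite set independent of $\mu$.

Adding one large constant $C$ to the multipliers on $\mathcal E$ makes them all non-negative, and makes $\tilde{\mathbf p}=\boldsymbol\omega+C\sum_{S\in\mathcal E}\mathbf 1_S$ positive. Let $\mathbf p$ be the normalization of $\tilde{\mathbf p}$.

For $S\in\mathcal T\setminus\mathcal R$, choose $c_S$ so negative that $\mathbf y(\mu)$ satisfies the corresponding inequality throughout $J$. Take $\varphi=\varphi_0+\eta\varphi_1$ and $\lambda=1+\eta\mu$. For small $\eta$, the vector $\eta\mathbf y(\mu)$ is feasible in (2) for all $\mu\in J$, because the constraints outside $\mathcal T$ are strict at $\eta=0$. The shifted multipliers, after normalization, certify its optimality. Thus $\Lambda(1+\eta\mu)$ is a positive multiple of
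$$v(\mu)+C\sum_{S\in\mathcal E}\big(c_S+\mu T(|S|)\big).\qquad∎$$

**Proposition 3.** The family of all sets containing a fixed symbol $\star$ is programmable in $\mathcal K_1$.

*Proof.* Take
$$\varphi_0(\mathbf q)=\tfrac12\sum_{i<j;\ i,j\ne\star}|q_i-q_j|+\tfrac12\sum_{i\ne\star}(q_\star-q_i)-\tfrac{n+1}2.$$
At $\mathbf q=\mathbf q_S$ we have $\sum_{i<j}|q_i-q_j|=n-|S|$. Hence $\varphi_0(\mathbf q_S)+(|S|+1)/2=-\sum_i(q_i-q_\star)_+$, which vanishes exactly when $\star\in S$.

For $S\ni\star$, the function
$$\Big(q_\star-\sum_{i\in S}(q_\star-q_i)-\sum_{i\notin S}q_i\Big)_+$$
belongs to $\mathcal K_1$. It is positive at $\mathbf q_S$ and zero at every other $\mathbf q_{S'}$ with $\star\in S'$. A constant plus a non-negative combination of these functions takes any prescribed values on the family. ∎

Quadratics have too few coefficients to program all these sets. They can, however, program any banded family that is small enough.

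**Definition 3.** A maximal chain of subsets of an ordered set $D$ is *$R$-local* if $D$ can be cut into consecutive *windows* of at most $R$ symbols so that the chain contains every initial segment ending at a window boundary.

**Proposition 4.** Let $K,R,L$ be positive integers with $L\ge700K^3R^6$, and put $\Delta=\lfloor L/K\rfloor$. Let the alphabet consist of a core $O$ of $k=8L$ symbols, address blocks $I_1,\dots,I_K$ of $\Delta$ symbols each, and an ordered set $D$ of $L$ symbols. Put $A_\tau=I_1\cup\dots\cup I_\tau$, with $A_0=\emptyset$. Let $\mathcal C_0$ be the chain of initial segments of $D$, and let $\mathcal C_1,\dots,\mathcal C_K$ be any $R$-local chains. Then
$$\mathcal T=\{O\cup A_\tau\cup B:\ 0\le\tau\le K,\ B\in\mathcal C_\tau\}$$
is programmable in $\mathcal K_2$.

*Proof.* We construct a quadratic form $G$ that is negative definite on vectors with coordinate sum zero and satisfies $G(\mathbf 1_S)\ge|S|^3$ for $S\neq\emptyset$, with equality exactly on $\mathcal T$. Then $\varphi_0=-(G+1)/2$ has the first property of Definition 2. It also remains convex under any small quadratic perturbation.

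*Step 1: a polynomial with the required zeros.* Place $D$, in order, at positions $\frac12,\frac32,\dots$ of the real line. Place $I_1,I_2,\dots$, in order, at $-\frac12,-\frac32,\dots$. For a vector $\mathbf x$ indexed by these positions, put
$$r_A=x(A_K),\quad r_D=x(D),\quad r=r_A+r_D,\quad\nu_\tau=x(I_\tau).$$
Define
$$\begin{aligned}P_1&=\|\mathbf x\|^2+3\sum_{u,v}|u-v|x_ux_v-r^3,\\P_2&=2\sum_v|v|x_v-r_A^2-r_D^2,\\P_3&=\sum_\tau\nu_\tau(\Delta-\nu_\tau)+\sum_vx_v(1-x_v),\end{aligned}$$
and $P_0=P_1+20LP_2+LP_3$.

On 0/1 vectors all three polynomials are non-negative. Specifically, $P_1$ is six times the number of triples $u<h<v$ with $x_u=x_v=1$ and $x_h=0$. This follows from $3\sum_{i,j\in[r]}|i-j|=r^3-r$. Also, $P_2$ is twice the number of pairs $h,v$ on the same side of the origin with $|h|<|v|$, $x_h=0$ and $x_v=1$.

For $B\subseteq D$, let $g_\tau(B)=P_0(\mathbf 1_{A_\tau\cup B})$. This function vanishes on initial segments. Its mixed second differences are at most $6L-40L<0$, so it is strictly submodular. Let $\mathbf d_\tau\in\mathbb R^D$ be the vector with $d_\tau(B)=g_\tau(B)$ on $\mathcal C_\tau$. Then
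$$g_\tau(B)\ge d_\tau(B),\quad\text{with equality exactly for }B\in\mathcal C_\tau.\tag{5}$$
To see this, insert the elements of $B$ in the order of the chain. Each increment of $g_\tau$ is at least the corresponding increment along the chain, and is strictly larger if an earlier element is missing.

For $B\in\mathcal C_\tau$, every pair $h,v$ counted by $P_1$ or $P_2$ lies in the one partly filled window. There are at most $R^2/4$ such pairs and $2L$ choices of $u$. Hence $0\le g_\tau(B)\le3LR^2+10LR^2$. Consequently,
$$\mathbf d_0=0,\qquad\|\mathbf d_\tau\|_\infty\le13LR^2,\tag{6}$$
and $\mathbf d_\tau$ sums to zero on each window of $\mathcal C_\tau$. Put
$$E=\sum_{\tau=1}^K\frac{\nu_\tau}{\Delta}\,(\mathbf d_\tau-\mathbf d_{\tau-1})\cdot\mathbf x,\qquad P=P_0-E.$$

Consider $\mathbf x=\mathbf 1_{A\cup B}$ with $A\subseteq A_K$ and $B\subseteq D$. If $A=A_\tau$, then $E=d_\tau(B)$ and (5) applies. Otherwise, either some address block is partly filled, or an empty block precedes a full one. In both cases the address symbols contribute at least $L(\Delta-1)$ to $20LP_2+LP_3$.

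Let $w$ be the maximum, over $\tau$, of the number of windows of $\mathcal C_\tau$ that $B$ fills partly. The symbols of $D$ contribute at least $w(w-1)$ to $P_2$, while (6) gives $|E|\le26KLR^3w$. Therefore
$$P/L\ge\Delta-1+20w(w-1)-26KR^3w\ge\Delta-1-27K^2R^6>0.$$
So $P\ge0$ on 0/1 vectors, with zeros exactly at the sets $A_\tau\cup B$, $B\in\mathcal C_\tau$.

*Step 2: the quadratic form.* Write $P=\ell+Q-r^3$, where
$$\begin{aligned}\ell&=40L\sum_v|v|x_v+L\Delta r_A+Lr,\\Q&=3\sum_{u,v}|u-v|x_ux_v-20L(r_A^2+r_D^2)-L\sum_\tau\nu_\tau^2-(L-1)\|\mathbf x\|^2-E.\end{aligned}$$
With $z$ the sum of the core coordinates, define
$$G_0=kz^2+3kzr+z\ell/k+3kr^2+Q.$$
Fix a 0/1 vector $\mathbf x$, and let $F(z)=G_0-(z+r)^3$. Then $F(k)=P$. Since $P_1\ge0$ and $|E|\le26LR^2r_Ar_D/\Delta\le Lr^2$, we also have
$$F(0)\ge(24-20-1-1-1)Lr^2=Lr^2.$$
Direct expansion gives
$$F(z)=(1-z/k)F(0)+(z/k)F(k)+z(k-z)(z+3r).$$
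Thus $G_0(\mathbf 1_S)\ge|S|^3$ for every $S\ne\emptyset$, with equality exactly on $\mathcal T$.

*Step 3: negative definiteness.* Let $\mathbf x$ be real and $z=-r$. Then $G_0=8Lr^2-r\ell/k+Q$. For each gap $e$ between consecutive positions, other than the gap at the origin, let $\theta_e$ be the sum of the coordinates beyond $e$ as seen from the origin. We have
$$3\sum_{u,v}|u-v|x_ux_v=6r_Ar_D+6\sum_e\theta_e(r-\theta_e),\qquad\sum_v|v|x_v=\frac r2+\sum_e\theta_e.$$
There are fewer than $2L$ gaps, and $4r_Ar_D\le r^2$. Hence
$$3\sum_{u,v}|u-v|x_ux_v-5r\sum_v|v|x_v=6r_Ar_D-\tfrac52r^2+\sum_e(r\theta_e-6\theta_e^2)\le\frac{Lr^2}{12}.$$
Moreover, $r^2\le2(r_A^2+r_D^2)$ and $\Delta\le L$ give
$$8Lr^2+\frac{Lr^2}{12}+\frac{\Delta|rr_A|}8\le20L(r_A^2+r_D^2).$$
It follows that $G_0\le-(L-1)\|\mathbf x\|^2-L\sum_\tau\nu_\tau^2+|E|$. By (6), Cauchy–Schwarz and $\Delta\ge L/(2K)$,
$$|E|\le L\sum_\tau\nu_\tau^2+\frac{K\cdot L(26LR^2)^2}{4L\Delta^2}\|\mathbf x\|^2\le L\sum_\tau\nu_\tau^2+676K^3R^4\|\mathbf x\|^2.$$
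So $G_0<0$ unless $\mathbf x=0$, in which case $z=0$ as well.

Obtain $G$ from $G_0$ by subtracting a small positive multiple of the sum of squared differences between core coordinates. This gives negative definiteness. It affects only sets that fill the core partly, where the inequality of Step 2 was strict.

*Step 4: prescribing values.* Put $\nu_0=\Delta z/k$ and $\nu_{K+1}=0$. On $\mathcal T$, the linear form $(\nu_\tau-\nu_{\tau+1})/\Delta$ is the indicator of the address $A_\tau$. Any function on the chain $\mathcal C_\tau$ is a linear form in $(z/k,\mathbf x)$. Summing products of these forms gives a quadratic form $\varphi_1$ with arbitrary values at the vectors $\mathbf 1_S$, $S\in\mathcal T$, and hence at the points $\mathbf q_S$. ∎

### D. Oscillating systems with 0/1 coefficients

**Definition 4.** A *triangular system* is a finite list of inequalities $z_i\ge\ell(z_1,\dots,z_{i-1},\mu)$, with each $\ell$ affine and at least one inequality for each variable. Its *greedy solution* $\mathbf z(\mu)$ sets each variable, in order, equal to its largest lower bound.

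**Proposition 5.** Let $M\ge3$ and $d\ge1$ be integers, and let $a_0,\dots,a_d$ be fixed multiples of coordinates of a greedy solution. Suppose that on a compact interval $J$:

- $a_0$ takes the values $1$ and $M$;
- whenever $a_{j-1}=m\in[M]$, we have $a_j\ge M$ if $m$ is odd, and $a_j\le1$ if $m$ is even.

Then, for some $\boldsymbol\omega$, the minimum of $\boldsymbol\omega\cdot\mathbf z$ over the system is finite and has at least $(M-1)^{d-1}$ breakpoints inside $J$.

*Proof.* Let $C\ge1$ bound the absolute values of the coefficients, and take $\omega_i=(4C+1)^{-i}$. At $\mathbf z(\mu)$, choose one tight inequality for each variable. The multipliers expressing $\boldsymbol\omega$ through their normals satisfy $|x_i-\omega_i|\le C\sum_{l>i}|x_l|$. Backward induction gives $0<x_i<2\omega_i$. Hence $\mathbf z(\mu)$ is the unique minimizer.

If the minimum is affine on an interval, then interpolating the minimizers at its endpoints gives minimizers throughout it. By uniqueness, $\mathbf z(\mu)$ is affine there.

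Call an interval a *sweep* of $a_j$ if $a_j$ takes the values $1$ and $M$ at its endpoints, in either order. In a sweep of $a_{j-1}$, choose points, in monotone order, at which $a_{j-1}=1,\dots,M$. A sweep of $a_j$ lies between each consecutive pair. Thus $a_{d-1}$ has $(M-1)^{d-1}$ sweeps with disjoint interiors. On each of them $a_d$ is not monotone, so each contains a breakpoint in its interior. ∎

The oscillation will come from the identity
$$\max_{m\in[M]\text{ odd}}\Big(ma-\frac{m^2}2\Big)-\max_{m\in[M]\text{ even}}\Big(ma-\frac{m^2}2\Big)=\frac{(-1)^{a+1}}2,\qquad a\in[M].\tag{7}$$
To write the products $ma$ with 0/1 coefficients, we let many variables share their auxiliary symbols.

**Definition 5.** For a prime $s$ and $1\le b\le s$, an *$(s,b)$-plane* has one symbol for each point of $\mathbb F_s^2$, and one for each of the $bs$ lines with slope in $\{0,\dots,b-1\}$. The *check set* $B_\ell$ consists of the symbol of the line $\ell$ and its $s$ points. For a point $u$ and $0\le m\le b$, the *pencil* $Z(u,m)$ is the union of the sets $B_\ell\setminus\{u\}$ over the lines through $u$ with slopes $0,\dots,m-1$.

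Two of these lines meet only at $u$. Therefore $|Z(u,m)|=ms$ and
$$y(Z(u,m))=-m\,y_u+\sum_\ell y(B_\ell),\tag{8}$$
where the sum is over the same $m$ lines.

Consider an inequality whose left side is a sum of distinct point variables, and whose right side has terms $m\,y_u$ and a constant. Suppose that all its variables lie in different planes. Its *code set* $B$ is the disjoint union of the left-side points and the pencils $Z(u,m)$. When all check sums vanish, (8) shows that the inequality reads $y(B)\ge\text{constant}$.

## III. Utility-privacy trade-off

**Theorem 1.** For every $f$ and $n$, we have $N_f(n)\le(n+3)!$.

*Proof.* By duality in (1), $t(\epsilon)$ is the minimum of $\mathbf p\cdot\mathbf y+\lambda(\epsilon-H_G(X))$ over the vertices of the pointed polyhedron
$$\{(\mathbf y,\lambda):\ \lambda\ge0,\ \ y(S)-\lambda T(|S|)\ge|S|\varphi(\mathbf q_S)\ \ \forall S\ne\emptyset\}.$$
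It suffices to count these vertices. At each one, choose $n+1$ linearly independent normals of tight constraints. Together with the origin they span a simplex, whose volume is at least $1/(n+1)!$ because the normals are integer vectors.

Simplices of different vertices lie in different normal cones, so their interiors are disjoint. All lie in the box $[0,1]^n\times[-T(n),1]$. Their number is therefore at most $(T(n)+1)(n+1)!\le(n+3)!$. ∎

**Theorem 2.** For total variation, $N_f(n)\ge n^{(1/2-o(1))n}$.

*Proof.* Fix an integer $\rho\ge2$, and let $n$ be large. Let $s$ be the largest prime with $(\rho+6)s^2\le n$, and put
$$b=\lfloor s/\rho\rfloor,\qquad M=b^\rho-1,\qquad k=s^2+3.$$
Take $\rho+2$ disjoint $(s,b)$-planes, $k$ padding symbols and a symbol $\star$. This uses fewer than $n$ symbols. Name the points of the respective planes $v_j,w_j,u_{0,j},\dots,u_{\rho-1,j}$, for $0\le j<s^2$.

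Write $m=\sum_im_ib^i$ in base $b$, and put $\gamma_j=(2M)^{-j}$. Consider the system
$$\begin{aligned}&v_0\ge0,\quad w_0\ge0,\quad u_{0,0}\ge(1-k/2)\mu,\\&v_j\ge\textstyle\sum_im_iu_{i,j-1}-\gamma_{j-1}m^2/2&&(j\ge1,\ m\in[M]\text{ even}),\\&w_j+v_j\ge\textstyle\sum_im_iu_{i,j-1}-\gamma_{j-1}m^2/2&&(j\ge1,\ m\in[M]\text{ odd}),\\&u_{0,j}\ge w_j&&(j\ge1),\\&u_{i,j}\ge b\,u_{i-1,j}&&(j\ge0,\ 1\le i<\rho).\end{aligned}\tag{9}$$
It is triangular when the variables are ordered first by $j$ and then as named. In its greedy solution, $\sum_im_iu_{i,j}=mu_{0,j}$. By (7), the functions $a_j=u_{0,j}/\gamma_j$ satisfy Proposition 5 on a suitable interval. This gives $(M-1)^{s^2-2}$ breakpoints.

We now express (9) in the form (4). Impose equalities, with $c_S=0$, on $\{\star\}$ and on each set consisting of $\star$ and $k-1$ padding symbols. These say exactly that $y_\star=\mu$ and that each padding variable equals $\mu(k+2)/2$. Put $z_i=y_i-\mu(k+2)/2$ on the planes. If $S$ consists of $\star$, a set $B$ of plane symbols and some padding, its constraint becomes
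$$z(B)\ge c_S+\mu(|S|-1)(|S|-k)/2.$$

The set $\{\star,u_{0,0}\}$ gives the one inequality of (9) involving $\mu$. Every check set and every code set has at most $2+\rho bs\le k-1$ symbols. Add $\star$ to each remaining one and pad it to size $k$, which removes the dependence on $\mu$. Impose $z(B_\ell)=0$ for the check sets, and use the constants of (9) for the code sets.

The equalities cover the alphabet. They determine the line variables and leave the point variables free. By (8), the remaining constraints are exactly (9). Propositions 3, 2 and 1, together with the prime number theorem, give
$$\log N_f(n)\ge(s^2-2)\log(M-1)=\Big(\frac{\rho}{2(\rho+6)}-o(1)\Big)n\log n.$$
Since $\rho$ is arbitrary, the theorem follows. ∎

For general $f$ we must use the family of Proposition 4. Its sets have different sizes, so $\mu$ enters the constraints as an error. We keep these errors small by restricting $\mu$ to a short interval and then amplifying it.

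**Theorem 3.** For all sufficiently large $n$ and every non-affine $f$, we have $N_f(n)\ge n^{n/1400}$. If $f''(1)$ exists and is positive, the instance can be taken with $|\mathcal Y|\le2n$.

*Proof.* Choose a prime $s\in[n^{1/22},2n^{1/22}]$, and put $M=\lfloor s/5\rfloor$. A *group* consists of three $(s,s)$-planes and one spare symbol, so it has $6s^2+1$ symbols. Let $D$ be the concatenation of
$$g=\Big\lfloor\frac{n-1}{10(6s^2+1)}\Big\rfloor$$
groups, and let $D_i$ be the union of the first $i$ groups. Set $L=|D|$, $R=2(6s^2+1)$ and $K=2s^3$. Since $K^3R^6=O(s^{21})=o(n)$, Proposition 4 applies. Its alphabet has at most $10L\le n-1$ symbols.

*The system.* Introduce variables $v_j,w_j,a_j$ for the levels $0\le j<gs^2$. Each group holds $s^2$ consecutive levels, with one plane for each of the three letters. Consider the triangular system
$$\begin{aligned}&w_0\ge0,\quad a_0\ge0\ \text{ (the latter listed twice)},\\&v_j\ge0&&(0\le j\le34),\\&w_j\ge s\,a_{j-1}&&(1\le j\le34),\\&v_j\ge ma_{j-1}-m^2/2&&(j\ge35,\ m\in[M]\text{ even}),\\&w_j+v_j\ge ma_{j-1}-m^2/2&&(j\ge35,\ m\in[M]\text{ odd}),\\&a_j\ge s\,w_j&&(j\ge1).\end{aligned}\tag{10}$$

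*The embedding.* List all check sets, and the code set of each listed inequality. Each such set $B$ lies within two consecutive groups. Say that $B$ has *index* $i$ if the first group it meets is group $i+1$. For large $s$, each index occurs at most $3s^2+(s^2+1)(M+4)\le s^3$ times.

Give the entries of each index distinct addresses $\tau\in[K]$. Use the first half of $[K]$ for even indices and the second half for odd indices. For a fixed address, the indices that occur are distinct and have the same parity. The corresponding sets $D_i\cup B$ therefore lie on one $R$-local chain $\mathcal C_\tau$. Its windows are pairs of groups, with possibly a single group at either end.

Now form (4) from the following members of $\mathcal T$:

- equalities with $c_S=0$ for all sets $O\cup A_\tau$ and $O\cup D_i$, including $O$;
- for each listed $B$, with index $i$ and address $\tau$, the set $O\cup A_\tau\cup D_i\cup B$. A check set gives an equality with $c_S=0$. A code set gives an inequality with its constant from (10).

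The equalities cover the alphabet. They can be solved for any values of the point variables, using the line symbols, the spare symbols, one core symbol and one symbol from each address block.

Given the equalities of the first kind, a constraint of the second kind compares $y(B)$ with $c_S+\kappa\mu$, where $k=|O|$ and
$$\kappa=T(k+\tau\Delta+|D_i|+|B|)-T(k+\tau\Delta)-T(k+|D_i|)+T(k).$$
This is an integer with $|\kappa|\le n^2$. For fixed $i$ and $B$, it is strictly increasing in $\tau$.

By (8), the point variables are therefore constrained exactly by (10), with a multiple of $\mu$ added to each right side. Each added coefficient has absolute value at most $(s+1)n^2\le n^3$. Let $\mu_0=1/(8n^3)$ and $J=[-\mu_0,\mu_0]$. On $J$, each added term has absolute value at most $1/8$.

*The oscillation.* Consider the greedy solution of this perturbed system. The two copies of $a_0\ge0$ have different addresses, so $a_0=\max(\kappa\mu,\kappa'\mu)$ for distinct integers $\kappa,\kappa'$. Also, $a_{34}$ equals $s^{68}a_0$ plus a multiple of $\mu$. Hence $a_{34}(0)=0$ and
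$$a_{34}(\mu_0)+a_{34}(-\mu_0)=s^{68}|\kappa-\kappa'|\mu_0\ge s^2/8\ge2M.$$
Thus $a_{34}$ takes the values $1$ and $M$ on $J$.

Let $j\ge35$ and $a_{j-1}=m\in[M]$. By (7), $w_j\ge1/4$ if $m$ is odd, and $w_j\le-1/4$ if $m$ is even. Accordingly, $a_j\ge s/4-1/8\ge M$ in the first case, and $a_j<0$ in the second.

Proposition 5, applied to $a_{34},a_{35},\dots$, gives $(M-1)^{gs^2-36}$ breakpoints. Since $gs^2=(1-o(1))n/60$, this number is $n^{(1/1320-o(1))n}$. Propositions 4, 2 and 1 complete the proof. ∎

**Corollary 1.** When the curator observes only the secret and $f$ is not affine, $\log N_f(n)=\Theta(n\log n)$. In the worst case, tracing (1) by the parametric simplex method visits $n^{\Omega(n)}$ bases. Likewise, any list of mechanisms from which every optimal point can be obtained by disclosed time-sharing has $n^{\Omega(n)}$ members.

*Proof.* The first claim combines Theorems 1 and 3. The value of a fixed basis is affine in $\epsilon$, so different pieces need different bases. When the choice of mechanism is part of the release, time-sharing averages both utility and leakage. Each breakpoint of $t$ gives an extreme point of the achievable region, so it needs its own mechanism. ∎

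**Remark 1.** The lower bounds also apply to the general observation model of [1], which contains $W=X$. Theorem 1 uses the integrality of (1) and is claimed only for $W=X$.

**Remark 2.** The program (2) has $n$ variables and a 0/1 constraint matrix, with the parameter only on the right side. The proof of Theorem 2 therefore shows that such parametric LPs can have $(n!)^{1/2-o(1)}$ breakpoints. We know of no earlier superexponential example with a 0/1 matrix.

**Remark 3.** These bounds concern the exact curve, whose pieces can be very short. They do not imply that approximating the curve, or evaluating it at a single budget, is hard.

## IV. Numerical results

For comparison with the worst case, take the prior $\mathbf p=(0.5,0.3,0.2)$ from the example of [1], now with $Y=X$ and mutual information in bits. Let $\pi_2$ and $\pi_3$ be the probabilities that the posterior is uniform on two and on three symbols. Program (1) minimizes $\pi_2+\pi_3\log_23$ subject to $\pi_2/2+\pi_3\ge0.7-\epsilon$.

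Triples supply guessing entropy at the lower cost, and the prior forces $\pi_3\le0.6$. When $\pi_3=0.6$, every $\pi_2\le0.2$ is feasible. Hence
$$t(\epsilon)=\begin{cases}H(X)-0.6\log_23-2(0.1-\epsilon),&0\le\epsilon\le0.1,\\H(X)-(0.7-\epsilon)\log_23,&0.1\le\epsilon\le0.7.\end{cases}$$
Three mechanisms, with utilities of about $0.33$, $0.53$ and $1.49$ bits, describe the whole curve. Theorem 3 shows that the same utility measure can require $n^{\Omega(n)}$ mechanisms for other joint distributions.

## V. Conclusions and future work

For a curator who observes only an $n$-valued secret, the utility–guessing leakage trade-off has $n^{\Theta(n)}$ pieces in the worst case, for every non-affine $f$-information. The piece-wise linearity established in [1] thus cannot be strengthened to a bound polynomial in the size of its LP.

The constant in the exponent remains open. It lies between $1/2$ and $1$ for total variation, and we have not optimized it for other utilities. It would also be useful to know how the number of pieces grows when the prior is uniform, or when the alphabet of the useful data is fixed.
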